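\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\E}{\mathbb{E}}

\title{Discounting the Past by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A past-discounted sum weighs each reward by $\gamma$ raised to its age, where $0\le\gamma<1$.
Dohmen and Trivedi showed that, in finite concurrent stochastic games, the discounted and mean values of these sums are constant multiples of the ordinary discounted and mean values.
Their proofs use Mertens' theorem in the first case, and an induction and a limit estimate in the second.
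We obtain both reductions from one finite identity with a one-line proof.
Their Tauberian theorem then follows from the classical one.
Separately, we repair the proof that the limit inferior of past-discounted sums need not admit stationary optimal strategies, using a concurrent arena.
\end{abstract}

\section{Introduction}

\emph{Past-discounting} describes a stock that receives a payment at each step and retains only a fraction $\gamma\in[0,1)$ of what it held before.
After payments $w_0,\dots,w_n$, the stock is
\[
  z_n=\sum_{k=0}^n\gamma^{n-k}w_k .
\]
In a zero-sum stochastic game the payments go from a player Min to a player Max, and they are usually judged by their discounted sum $D_\lambda$ or their long-run mean $M$.
Dohmen and Trivedi~\cite{DT21} applied these criteria to the stock instead, obtaining payoffs $D_\lambda P_\gamma$ and $MP_\gamma$.
The main theorem that we reprove is their pair of reductions \cite[Theorems 7 and 8]{DT21}: for every state $s$ of a finite arena and all $\gamma,\lambda\in[0,1)$,
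\[
  \Val(D_\lambda P_\gamma,s)=\frac{\Val(D_\lambda,s)}{1-\gamma\lambda}
  \qquad\text{and}\qquad
  \Val(MP_\gamma,s)=\frac{\Val(M,s)}{1-\gamma}.
\]

\paragraph{Recovering the Payments.}
The proofs we know, in \cite{DT21} and its sequel on Markov decision processes~\cite{DT23}, expand the stock in terms of the payments and then simplify a double sum.
The discounted sum is treated as a Cauchy product.
The mean is put into closed form by induction, and a second lemma disposes of the remainder.
We substitute in the other direction, using $w_k=z_k-\gamma z_{k-1}$.
No double sum arises, one computation serves both criteria, and the remainder is a multiple of the current stock, which is bounded.

\paragraph{Mean Past-Discounted Payoff (Example).}
Take the payments $1,0,1,0,\dots$ and $\gamma=\frac12$.
Everything paid in has either decayed or is still in stock, so the average decay equals the average payment, $\frac12$.
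Half of the stock decays at each step, so the average stock must be $1$.
Indeed, $z_n$ tends to $\frac43$ along even indices and to $\frac23$ along odd ones.

\medskip\noindent
\textbf{Contributions.} All arenas below are finite.
\begin{description}
\item[Discounted and Mean Past-Discounted Payoffs.]
Lemma~\ref{lem:key} and the short proofs of Theorems~\ref{thm:disc} and~\ref{thm:mean} are the whole argument for the reductions.
They hold on every play and use no outside result.
As in \cite{DT21}, classical theorems supply the existence of the ordinary values and the passage to the Tauberian theorem.
\item[Past-Discounted Payoff.]
Theorem 4 of \cite{DT21} says that optimal play for $\liminf z_n$ may be impossible with stationary strategies and may need unbounded memory.
Its proof is valid only for pure strategies.
We give a proof that allows randomized actions and works for every $\gamma\in[0,1)$, on a concurrent arena modelled on an example of Bordais, Bouyer and Le Roux~\cite{BBL22}.
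Memory is updated deterministically.
The reductions do not depend on this part.
\end{description}
We do not revisit the window games of \cite{DT21}.

\section{Preliminaries}

An \emph{arena} consists of a finite set of states, finite nonempty action sets for Min and Max at each state, real weights $w(s,a,b)$, and transition probabilities $p(s'\mid s,a,b)$.
In round $n\ge0$, at state $s_n$, the players simultaneously choose actions $a_n$ and $b_n$.
Min pays $w_n=w(s_n,a_n,b_n)$, and $s_{n+1}$ is drawn from $p(\cdot\mid s_n,a_n,b_n)$.
The resulting infinite sequence is a \emph{play}.
We put $W=\max|w(s,a,b)|$ and use the convention $0^0=1$.
An arena is \emph{turn-based} if at most one player has a choice at each state.

A \emph{strategy} maps each history of states and actions to a distribution on the available actions.
It is \emph{pure} if it never randomizes, \emph{stationary} if it depends only on the current state, and \emph{positional} if it is both.
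It has \emph{finite memory} if it depends only on the current state and on the state of a deterministic finite automaton reading the history.

A bounded measurable payoff $f$ on plays has upper and lower values
\[
  \overline{\Val}(f,s)=\inf_\nu\sup_\chi\E^{\nu,\chi}_s(f),
  \qquad
  \underline{\Val}(f,s)=\sup_\chi\inf_\nu\E^{\nu,\chi}_s(f),
\]
where $\nu$ and $\chi$ range over the strategies of Min and Max.
The game is \emph{determined} if these agree at every state, and we then write $\Val(f,s)$.
A strategy is \emph{optimal} if it guarantees the value against every reply.
Multiplying $f$ by a positive constant multiplies all expectations by that constant.
It therefore scales both values and leaves the optimal strategies unchanged.

\begin{definition}
For $\lambda\in[0,1)$, the discounted and mean payoffs are
\[
  D_\lambda=\sum_{k=0}^\infty\lambda^kw_k,
  \qquad
  M=\liminf_{n\to\infty}\frac1{n+1}\sum_{k=0}^nw_k .
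\]
\end{definition}

We recall what is classically known about these two payoffs.

\begin{theorem}[Discounted and Mean Payoff Games]\label{thm:classical}
Discounted games are determined and have stationary optimal strategies~\cite{Shapley53}.
Mean payoff games are determined, with $\Val(M,s)=\lim_{\lambda\uparrow1}(1-\lambda)\Val(D_\lambda,s)$ \cite{BK76,MN81}.
On turn-based arenas, both have positional optimal strategies~\cite{Shapley53,LL69}.
\end{theorem}

\section{Past-Discounted Games}

\begin{definition}
Fix $\gamma\in[0,1)$. The past-discounted sums and the past-discounted payoff of a play are
\[
  z_n=\sum_{k=0}^n\gamma^{n-k}w_k,
  \qquad
  P_\gamma=\liminf_{n\to\infty}z_n .
\]
\end{definition}

\subsection{Properties of Past-Discounted Sums}

The sums are bounded, since $|z_n|\le W/(1-\gamma)$.
The only other property needed for the reductions is the following.

\begin{lemma}\label{lem:key}
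For every play, every $\lambda\in[0,1]$ and every $n\ge0$,
\begin{equation}\label{eq:key}
  \sum_{k=0}^n\lambda^kw_k=(1-\gamma\lambda)\sum_{k=0}^n\lambda^kz_k+\gamma\lambda^{n+1}z_n .
\end{equation}
\end{lemma}
\begin{proof}
Multiply $w_k=z_k-\gamma z_{k-1}$, where $z_{-1}=0$, by $\lambda^k$ and sum over $0\le k\le n$.
\end{proof}

A reader interested only in the reductions can go directly to Section~\ref{sec:disc}.

\subsection{Memory in Past-Discounted Games}

\begin{theorem}[{\cite[Theorem 4]{DT21}}]\label{thm:memory}
There is a concurrent arena on which, for every $\gamma\in[0,1)$, Max has an optimal strategy for $P_\gamma$ but has none that is stationary or has finite memory, pure or not.
\end{theorem}
\begin{proof}
At the only nonabsorbing state $s$, Max chooses a row and Min chooses a column of
\[
  \begin{pmatrix}
    0 & -1 & 0^*\\
    -1 & 1^* & 0^*\\
    0^* & 0^* & -1^*
  \end{pmatrix}.
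\]
An unstarred entry is paid once, and the play stays at $s$.
An entry $c^*$ leads to an absorbing state, and $c$ is paid in this and every later round.
Whenever the weights are eventually equal to $c$, we have $P_\gamma=c/(1-\gamma)$.
So Min holds the payoff to at most $0$ by playing column 3.

\emph{Max can guarantee $0$.}
In round $n$, if Min has used only column 1 so far, he plays row 2 with probability $2^{-n}$ and row 1 otherwise.
If Min first leaves column 1 in round $N$, then in each later round at $s$ he plays row 3 with probability $2^{-N}$ and row 1 otherwise.

By Borel--Cantelli, row 2 is almost surely played finitely often.
Hence the payoff is almost surely $0$ on the event that Min never leaves column 1.
It is also $0$ if she leaves it for column 3.
Now condition on her leaving it for column 2 in round $N$.
The entry $1^*$ occurs in that round with probability $2^{-N}$, and otherwise row 3 makes absorption almost sure.
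The entry $-1^*$ has probability at most $2^{-N}$, because Min can play column 3 only once and then meets row 3 with probability $2^{-N}$.
The conditional expected payoff is therefore nonnegative.
Thus $\Val(P_\gamma,s)=0$ and the strategy is optimal.

\emph{Finite memory cannot guarantee $0$.}
A finite-memory strategy uses finitely many distributions, so its positive probabilities are at least some $\delta>0$.
After each history, let Min play column 3 if row 3 has positive probability.
Failing that, let her play column 1 if row 2 has positive probability, and column 2 otherwise.
Then $1^*$ never occurs, so all weights are nonpositive and $z_n\le w_n\le0$.
It suffices to show that, with positive probability, $w_n=-1$ infinitely often.
If column 3 is played with positive probability, then $-1^*$ occurs with positive probability.
If not, the play almost surely stays at $s$, and every round has weight $-1$ with conditional probability at least $\delta$.
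That weight then almost surely occurs infinitely often.
\end{proof}

\begin{remark}
The proof in \cite{DT21} takes $\gamma=\frac12$ and a graph controlled by Min.
It has a loop of weight $-1$ at $s_1$, an exit $s_1\to s_0$ of weight $-2$, and a return edge of weight $4$.
Write the running sum at $s_1$ as $y-2$; initially $y\ge2$.
A loop halves $y$, an exit gives the sum $y/2-3$, and the return replaces $y$ by $y/4+9/2$.
So the least payoff is $-3$, attained exactly when exits follow arbitrarily long runs of loops.
Such a play is not ultimately periodic, so \emph{pure} optimal strategies do need unbounded memory.
However, tossing a fair coin at $s_1$ produces such a play almost surely, and this strategy is stationary.
Appendix~\ref{app} shows that no one-player deterministic arena can rule out stationary strategies from a given initial state.
\end{remark}

\section{Discounted Past-Discounted Games}\label{sec:disc}

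\begin{definition}
For $\gamma,\lambda\in[0,1)$, let $D_\lambda P_\gamma=\sum_{k=0}^\infty\lambda^kz_k$.
\end{definition}

\begin{theorem}[{\cite[Theorem 7]{DT21}}]\label{thm:disc}
Let $\gamma,\lambda\in[0,1)$. On every play of every arena, $D_\lambda P_\gamma=D_\lambda/(1-\gamma\lambda)$. Hence, for every state $s$,
\[
  \Val(D_\lambda P_\gamma,s)=\frac{\Val(D_\lambda,s)}{1-\gamma\lambda}.
\]
\end{theorem}
\begin{proof}
Let $n\to\infty$ in \eqref{eq:key}. The last term tends to $0$ because $z_n$ is bounded.
\end{proof}

\begin{corollary}
The payoffs $D_\lambda P_\gamma$ and $D_\lambda$ have the same optimal strategies.
These can be chosen stationary, and positional on turn-based arenas.
For rational $\gamma$ and $\lambda$, the problems of comparing the two values with a rational threshold reduce to each other by rescaling the threshold.
\end{corollary}

\section{Mean Past-Discounted Games}

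\begin{definition}
For $\gamma\in[0,1)$, let $MP_\gamma=\liminf_{n\to\infty}\frac1{n+1}\sum_{k=0}^nz_k$.
\end{definition}

\begin{theorem}[{\cite[Theorem 8]{DT21}}]\label{thm:mean}
Let $\gamma\in[0,1)$. On every play of every arena, $MP_\gamma=M/(1-\gamma)$. Hence, for every state $s$,
\[
  \Val(MP_\gamma,s)=\frac{\Val(M,s)}{1-\gamma}.
\]
\end{theorem}
\begin{proof}
Put $\lambda=1$ in \eqref{eq:key}, divide by $n+1$, and take the limit inferior. The last term tends to $0$ because $z_n$ is bounded, and the factor $1-\gamma$ is positive.
\end{proof}

\begin{corollary}
The payoffs $MP_\gamma$ and $M$ have the same optimal strategies, if any.
On turn-based arenas, positional optimal strategies exist.
For rational $\gamma$, the two threshold problems reduce to each other by rescaling the threshold.
\end{corollary}

\begin{remark}
Corollary 3(1) of \cite{DT21} also asserts stationary determinacy on concurrent arenas. This fails for the Big Match
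$\left(\begin{smallmatrix}1^*&0^*\\0&1\end{smallmatrix}\right)$,
whose mean value is $\frac12$ \cite{BF68,MN81}.
A stationary strategy of Max earns $0$ against the right column if it uses the top row with positive probability, and $0$ against the left column otherwise.
By Theorem~\ref{thm:mean}, no such strategy is optimal for $MP_\gamma$.
\end{remark}

The Tauberian theorem now follows by the same deduction as in \cite{DT21}.
Its case $\gamma=0$ is the classical limit in Theorem~\ref{thm:classical}, which we cite and do not claim to simplify.
Theorem 9 of \cite{DT21} prints the normalizing factor as $1-\gamma$; the correct factor $1-\lambda$ appears in the introduction of that paper.

\begin{theorem}[Tauberian Theorem]
For every $\gamma\in[0,1)$ and every state $s$ of an arena,
\[
  \Val(MP_\gamma,s)=\lim_{\lambda\uparrow1}(1-\lambda)\Val(D_\lambda P_\gamma,s).
\]
\end{theorem}
\begin{proof}
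By Theorems~\ref{thm:disc}, \ref{thm:classical} and~\ref{thm:mean}, in that order,
\[
  (1-\lambda)\Val(D_\lambda P_\gamma,s)
  =\frac{(1-\lambda)\Val(D_\lambda,s)}{1-\gamma\lambda}
  \longrightarrow\frac{\Val(M,s)}{1-\gamma}
  =\Val(MP_\gamma,s).\qedhere
\]
\end{proof}

\section{Conclusion}

Both reductions are limits of identity \eqref{eq:key}, and the only feature of the arena they use is that its weights are bounded.
The statements, and the plan of proving them play by play, are due to Dohmen and Trivedi~\cite{DT21,DT23}.
At $\lambda=1$, the identity is equivalent to their Lemma 1.
Keeping $z_n$ unexpanded removes the induction behind that lemma, reduces their Lemma 2 to the boundedness of $z_n$, and makes Mertens' theorem unnecessary.

Past-discounted sums of finite words appear in the work of Alur et al.~\cite{Alur12}.
Replacing a geometric lag by a first-order recurrence is much older, and is known in econometrics as the Koyck transformation~\cite{Koyck54}.
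In reinforcement learning, the Bellman equation is used in a similar way to show that the steady-state average of future-discounted values is a multiple of the mean reward \cite[Section 10.4]{SB18}.
Boros, Elbassioni, Gurvich and Makino \cite[Fact 1]{BEGM} prove the analogue of Theorem~\ref{thm:disc} for $\gamma=1$ by exchanging two summations.

Bordais, Bouyer and Le Roux \cite[Section 6.1]{BBL22} showed that optimal play in concurrent co-B\"uchi games can require infinite memory.
Theorem~\ref{thm:memory} carries their idea over to past-discounted sums, and we claim no novelty for its mechanism.

\appendix

\section{One-Player Deterministic Arenas}\label{app}

The proof of Theorem 4 in \cite{DT21} asserts that stationary strategies fail already on one-player deterministic arenas.
The following proposition shows why that assertion is absent from Theorem~\ref{thm:memory}. No proof above depends on it.

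\begin{proposition}
Let $\gamma\in[0,1)$. For each initial state of a one-player deterministic arena, the player has a stationary, possibly randomized, strategy that is optimal for $P_\gamma$ from that state.
\end{proposition}
\begin{proof}
View the arena as a weighted directed graph.
The last $\ell$ weights determine $z_n$ to within $\gamma^\ell W/(1-\gamma)$.
In particular, plays with a common suffix have the same payoff.

Suppose the player is Min.
For a strongly connected component $C$ containing a cycle, let $m(C)$ be the infimum of $P_\gamma$ over the infinite paths in $C$.
The uniform random walk on the edges of $C$ almost surely traverses every finite path of $C$ infinitely often.
By the estimate above, its payoff is then at most that of every infinite path in $C$, and so equals $m(C)$.
Every play eventually stays in one such component.
It is therefore optimal to take a shortest path to a reachable $C$ with least $m(C)$ and then walk at random inside it.

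Suppose the player is Max, and fix a play $\pi$.
For each state $t$ visited infinitely often, let $u(t)$ be the limit superior of $z_n$ over those $n$ with $s_{n+1}=t$. Then $u(t)\ge P_\gamma(\pi)$.
Pass to a subsequence that realizes $u(t)$ and always enters $t$ by the same edge $e$, from a state $t'$.
This gives $u(t)\le\gamma u(t')+w(e)$.
Following these edges backwards yields a simple cycle, reachable from the initial state.
Along a play that repeats this cycle,
\[
  u(s_{n+1})-z_n\le\gamma\bigl(u(s_n)-z_{n-1}\bigr),
\]
so its payoff is at least $\min_t u(t)\ge P_\gamma(\pi)$.
It is therefore optimal to take a shortest path to the best of the finitely many reachable simple cycles and repeat it. This strategy is positional.
\end{proof}

\end{document}
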